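# Community Detection in Linear Time at Constant Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Mallmann-Trenn and Saulpic showed that two planted communities can be found in linear time by passing a guess from one small block of vertices to the next. Their theorem needs logarithmic degrees. At constant degree, the best known running time is $O(n\log n)$. We ask whether this logarithm is needed.

In the Stochastic Block Model (`SBM`) with mean degree $d$ and edge correlation $\lambda$, we show that it is not needed when $d\lambda^4>1$. An $O(n)$-time algorithm then comes arbitrarily close to the information-theoretically optimal accuracy. We also give an $O(n)$-time detection algorithm for the Degree-Heterogeneous Stochastic Block Model (`DHSBM`), in which each vertex has its own hidden probabilities.

The fourth power is where propagation along paths stops being cheap. When $d\lambda^4<1$, every schedule of edge activations, even one chosen with full knowledge of the graph, needs $\Omega(n\log n)$ activations to collect the path weight on which detection algorithms rely.

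**Keywords:** Community Detection; Stochastic Block Model; Linear-Time Algorithms.

## 1. Introduction

Graph clustering is often run on networks so large that one can afford only a few passes over the edges. The `SBM` is the usual place to ask what can be achieved on such a budget. Its $n$ vertices carry hidden labels $\sigma_u=\pm1$, and $u,v$ are joined with probability $d(1+\lambda\sigma_u\sigma_v)/n$. For constant $d$, a labelling correlated with $\sigma$ can be found exactly when $d\lambda^2>1$.

The fastest algorithms for this task start from a random guess, whose correlation with $\sigma$ is about $n^{-1/2}$. Each pass over the graph multiplies the correlation by a constant, so $\Theta(\log n)$ passes are used.

Cohen-Addad et al. (2022) avoid this logarithm in denser graphs. They cut the vertex set into about $\sqrt{\log n}$ random blocks and use the guess on one block to classify another. A round then touches only a small part of the graph. They obtain exact recovery in linear time, both in the `SBM` and in their directed `DHSBM`, provided that $\min_u(p_u-q_u)/\sqrt{p_u}\ge C\sqrt{\log n/n}$.

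At constant degree this idea appears to be useless, since almost no vertex has a neighbor in a block of $o(n)$ vertices. *Can a guess still be amplified on small blocks, so that communities are found in linear time at constant degree?*

### 1.1. Our Results

It can, if the blocks are grown inside the graph. The *overlap* of $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|/n$. "With high probability" (w.h.p.) means with probability $1-o(1)$ over both the graph and the algorithm.

In the sparse `DHSBM`, vertex $u$ has a hidden type $(d_u,\lambda_u)$ drawn from a fixed law, and $p_u,q_u=d_u(1\pm\lambda_u)/n$. Let $D$ be Poisson with the random mean $d_u$, and put
$$\mu_k=\mathbb E[\lambda_u\mid D=k],\qquad \nu_k=\mathbb E[\lambda_u^2\mid D=k],$$
$$\alpha(s)=\mathbb E[D\mu_D^s],\qquad \beta(s)=\mathbb E[D(D-1)\nu_D^s].$$

**Theorem 1** *Consider the sparse* `DHSBM` *with $\alpha(4)+\sqrt{\beta(4)}>1$. There are a constant $c>0$ and an $O(n)$-time algorithm whose output has overlap at least $c$ w.h.p.*

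If all $\lambda_u$ equal $\lambda$, the condition reads $\lambda^4\big(\mathbb E d_u+\sqrt{\mathbb E d_u^2}\big)>1$. Spreading out the degrees therefore helps.

For the `SBM` we can also reach the best possible accuracy. Broadcast labels on a Poisson($d$) Galton–Watson tree, with correlation $\lambda$ along each edge. Let $\Phi(d)$ be the limit, as $r\to\infty$, of the best correlation with the root label achievable from the labels at depth $r$. No algorithm, whatever its running time, can guarantee an overlap asymptotically above $\Phi(d)$ (Mossel et al., 2015, 2016).

**Theorem 2** *Consider the* `SBM` *with $d\lambda^4>1$. For every $\varepsilon>0$ there is an $O(n)$-time algorithm whose output has overlap at least $\Phi(d)-\varepsilon$ w.h.p.*

Our last result explains the fourth power. A *schedule* $\mathcal S$ is a sequence of edges, with repetitions allowed. A self-avoiding path *follows* $\mathcal S$ if its edges, in order, form a subsequence of $\mathcal S$. Define
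$$\chi(\mathcal S)=\sum_{P\text{ follows }\mathcal S}\lambda^{2|P|}.$$
In the second-moment analysis of path-counting algorithms, a path of length $k$ contributes $\lambda^{2k}$ to the signal-to-noise ratio between its endpoints. Such an analysis needs a constant total for a typical pair, that is, $\chi=\Omega(n^2)$. The empty schedule has $\chi=n$.

**Theorem 3** *Consider the* `SBM` *with $d>1$ and $d\lambda^4<1$. For every $\varepsilon>0$ there is $C$ such that, w.h.p., every schedule satisfies*
$$\chi(\mathcal S)\le n^{1+\varepsilon}e^{C|\mathcal S|/n}.$$
*In particular, $\chi(\mathcal S)\ge n^{1+2\varepsilon}$ requires $|\mathcal S|=\Omega(n\log n)$.*

The schedule may depend on the graph and even on $\sigma$. The conclusion fails as soon as $d\lambda^4>1$ (see Appendix C). Theorem 3 is a barrier for propagation along paths and is not a lower bound for arbitrary algorithms. We leave open whether another method gives linear time when $d\lambda^4\le1<d\lambda^2$.

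### 1.2. Technical Contributions

**Challenges** Restricting the graph to a random set of $\delta n$ vertices replaces $d\lambda^2$ by $\delta d\lambda^2$. Random blocks can thus save only a constant factor. A second difficulty is that cheap rounds label only $o(n)$ vertices, and extending their labels by full passes would take an unbounded number of passes.

**Contribution** We replace each vertex of a block by a sphere around it. In the `SBM`, a sphere of radius $r$ has about $d^r$ vertices, and its labels sum to about $\pm(d\lambda)^r$. Suppose we know the signs of these sums for $m$ spheres. We guess the sign for a new sphere by a vote over the edges joining it to them. The squared signal-to-noise ratio of this vote is of order $m(d\lambda^2)^{2r}/n$. A useful block therefore needs $m\approx n(d\lambda^2)^{-2r}$ spheres, and it costs
$$md^r\approx n(d\lambda^4)^{-r}.$$

When $d\lambda^4>1$, this cost decays geometrically in $r$, which resolves both difficulties. We amplify a random guess at radius $\Theta(\log\log n)$, where all the rounds together cost $o(n)$. We then shrink the radius step by step until the block has linear size. The costs of these steps form a geometric series. In the `DHSBM`, distance is replaced by a product of correlations computed from the observed degrees.

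For Theorem 3, we cut the schedule into epochs of $\delta n$ edges. The edges of one epoch almost form a forest. Steps toward the roots are forced when a path is read forward, and steps away from the roots are forced when it is read backward. Hence only half of the steps can branch, and the number of paths grows at rate $\sqrt d$ rather than $d$.

### 1.3. Related Work

The threshold $d\lambda^2=1$ was predicted by Decelle et al. (2011) and established by Mossel et al. (2015, 2018) and Massoulié (2014). Spectral methods also reach it (Bordenave et al., 2018; Dong and McKenzie, 2026). The algorithm of Mossel et al. (2018) takes time $O(n\log^2n)$, and that of Abbe and Sandon (2018) takes time $O(n\log n)$. We know of no earlier $o(n\log n)$ bound for any fixed $d$ and $0<\lambda<1$.

Mossel et al. (2016) proved that belief propagation turns a rough labelling into an optimal one when $d\lambda^2$ is large. Yu and Polyanskiy (2024) removed that restriction. The last stage of our algorithm for Theorem 2 is this refinement.

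**Linear-time algorithms** Linear time is known for denser graphs (Condon and Karp, 2001; Cohen-Addad et al., 2022) and for geometric models (Gaudio et al., 2024). In sparse graphs, few passes suffice if side information or degrees supply an initial bias (Mossel and Xu, 2016; Hajek et al., 2018). Our models supply none. The random start, and the rule that each round uses fresh pairs between two blocks, come from Cohen-Addad et al. (2022).

**Comparing neighborhoods** Counting edges between two spheres is the idea of the sphere-comparison algorithm of Abbe and Sandon (2015). That algorithm runs in time $n^{1+\varepsilon}$ at large signal, and its hypotheses already include a fourth-power condition. Collisions between local explorations also underlie sublinear clusterability testers and clustering oracles (Chiplunkar et al., 2018; Gluch et al., 2021). Those oracles spend polynomial time on each vertex they classify. What is new in our algorithm is the chain of blocks of shrinking radius.

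### 1.4. Model and Notation

**Definition 4** *Let the labels $\sigma_u\in\{\pm1\}$, $u\in[n]$, be independent and uniform.*

1. *In the* `SBM`*, $d>0$ and $\lambda\in(0,1)$ are fixed. Each edge $\{u,v\}$ is present independently with probability $d(1+\lambda\sigma_u\sigma_v)/n$. We set $(d_u,\lambda_u)=(d,\lambda)$.*
2. *In the sparse* `DHSBM`*, the types $(d_u,\lambda_u)$ are i.i.d., independent of $\sigma$, with a fixed, finitely supported law on $(0,\infty)\times(0,1)$. Each arc $(u,v)$, $u\ne v$, is present independently with probability $d_u(1+\lambda_u\sigma_u\sigma_v)/n$.*

The algorithm knows the law of the types, but not the type of any vertex. It receives adjacency lists and runs on a RAM with unit-cost arithmetic.

We write $A$ for the adjacency matrix, $|x|$ for the Euclidean norm, and $\ell=\log n$. The letters $c,K$ denote positive constants that depend only on the model and may change from line to line.

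For Theorems 1 and 2, define $s$ by $d\lambda^s=1$ in the `SBM` and by $\alpha(s)+\sqrt{\beta(s)}=1$ in the `DHSBM`. Both left sides decrease continuously to $0$, so the hypotheses say that $s>4$. Put $\zeta=(s-4)/2$.

## 2. Description of the Algorithm

We treat the two models together. A *link* of the `SBM` is an edge, and the *multiplier* between its ends is $\lambda$. A link of the `DHSBM` is a star, consisting of a center and all of its $k$ out-neighbors. The multiplier is $\mu_k$ between the center and an out-neighbor, and $\nu_k$ between two out-neighbors. All multipliers lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,1)$.

A *chain* is a walk in which each step moves between two distinct members of a link and consecutive steps use different links. Its *weight* is the product of its multipliers.

The *bush* of $v$ at scale $\tau$ is the tree of chains from $v$ whose proper prefixes all have weight above $\tau$. Its nodes of weight at most $\tau$ are *tips*, and its other nodes are *expanded*. We build it by reading the links that contain the endpoint of each expanded node. In the `SBM` every tip is *eligible*. In the `DHSBM` a tip is eligible unless it ends at the center of its last link.

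Let $K_1$ be a large constant, and let $\tau_*$ be a sufficiently small constant power of $1/2$. Let $L=\lceil\ell/\log\ell\rceil$. The scales $\tau_0=\dots=\tau_L$ equal the largest power of $1/2$ with $\tau^\zeta\le\ell^{-2}$. After index $L$ the scale doubles at each step, until $\tau_T=\tau_*$. Put $\pi_t=\tau_t^{s+\zeta}$. Then
$$1/\tau_0=\ell^{O(1)},\qquad T-L=\Theta(\log\ell),\qquad \sum_{t=0}^T\tau_t^\zeta\le K\tau_*^\zeta .\tag{1}$$

**Algorithm 1** GrowBlocks($G$)

1. Independently, put each vertex into one of the sets $V_0,\dots,V_T$, choosing $V_t$ with probability $\pi_t$, or into none of them. The chosen vertices are *seeds*.
2. For every $t$ and $v\in V_t$, build the bush of $v$ at scale $\tau_t$.
3. Let the *crown* $F_v$ consist of the endpoints of eligible tips of this bush at which no other node of any bush ends.
4. If $v\in V_t$ and $|F_v|>K_1\tau_t^{-s}$, set $F_v=\emptyset$.

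**Algorithm 2** Spread($x$), for $x\in\mathbb R^{V_t}$

1. Let $\bar x=\sum_{v\in V_t}|F_v|x_v\big/\sum_{v\in V_t}|F_v|$.
2. Return the vector $f\in\mathbb R^n$ that equals $x_v-\bar x$ on $F_v$ for $v\in V_t$, and $0$ elsewhere.

**Algorithm 3** Amplify($G$)

1. Run GrowBlocks($G$), and draw $x^{(0)}\in\{\pm1\}^{V_0}$ uniformly.
2. For $t=1,\dots,T$: let $f=$ Spread($x^{(t-1)}$), and for each $v\in V_t$ set
$$x^{(t)}_v=\sum_{w\in F_v}\sum_{w'}A_{ww'}f(w').$$
3. Return Spread($x^{(T)}$).

The crowns are disjoint, and the entries of every output of Spread sum to zero. Section 3.3 turns the final vector into a labelling.

## 3. Analysis of Amplify

We first control the crowns, then follow the signal through the rounds, and finally round the output. The lemmas are proved in Appendix B.

### 3.1. Notation and Overview of the Proof

All bushes have depth $O(\log\ell)$, so we can compute in the local limit of the graph, a tree rooted at a vertex $o$. For the `SBM` this is the Poisson($d$) tree with broadcast labels.

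For the `DHSBM`, each vertex of the limit has a Poisson($\mathbb Ed_u$) number of new in-neighbors, whose types are biased by $d_u$. Since $d\,\mathbb P[\mathrm{Poi}(d)=k-1]=k\,\mathbb P[\mathrm{Poi}(d)=k]$, the limit can be described as follows.

- The root, and each vertex reached as a non-center, has its own star, with out-degree distributed as $D$.
- For each $k\ge1$, each vertex is a non-center of $\mathrm{Poi}(k\,\mathbb P[D=k])$ new stars of out-degree $k$.
- Given the resulting unlabelled tree, which we call the *shape*, the types are independent. A vertex of out-degree $k$ has the type law conditioned on $D=k$.
- Given the types, the products $\sigma_u\sigma_v$ along arcs $(u,v)$ are independent, with means $\lambda_u$.

Let $\omega(u,v)$ be the weight of the unique chain from $u$ to $v$ in the tree. In both models $\omega$ is symmetric, and
$$\mathbb E[\sigma_u\sigma_v\mid\text{shape}]=\omega(u,v).\tag{2}$$
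Let $C_\tau(v)$ count the vertices $w$ with $\omega(v,w)\ge\lambda_-\tau$. It bounds the size of the bush of $v$ at scale $\tau$.

**Lemma 5** *For $\tau\le1/2$, the bush of $o$ has at least $c\tau^{-s}$ eligible tips in expectation. Moreover,*
$$\mathbb E\,C_\tau(o)^2\le K\tau^{-2s},\qquad \mathbb E\sum_{w,w'\text{ tips}}\omega(w,w')\le K\tau^{2-2s}.$$

We return to the finite graph. Put $m_t=\pi_tn$. For $v\in V_t$, define
$$M_v=\sum_{w\in F_v}\sigma_w,\qquad y^{(t)}_v=M_v-|F_v|\,\frac{\sum_{u\in V_t}M_u}{\sum_{u\in V_t}|F_u|},\qquad z^{(t)}_v=\sum_{w\in F_v}d_w\lambda_w\sigma_w .$$
A block receives signal in the direction $z^{(t)}$. It passes signal on through $y^{(t)}$, because $\langle\mathrm{Spread}(x),\sigma\rangle=\langle y^{(t)},x\rangle$. The next lemma shows that these two directions are well aligned.

**Lemma 6** *W.h.p., for every $t$ we have $|V_t|\le2m_t$ and*
$$\langle y^{(t)},z^{(t)}\rangle\ge c\,m_t\tau_t^{2-2s},\qquad |y^{(t)}|^2,\ |z^{(t)}|^2\le Km_t\tau_t^{2-2s}.$$
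*Moreover, the bushes have at most $K\tau_*^\zeta n$ nodes in total, and the set $U$ of vertices in no bush satisfies $|\sum_{u\in U}\sigma_u|\le n^{0.9}$. The constants do not depend on $\tau_*$.*

### 3.2. Analysis of the Rounds

Let $\mathcal F$ record the labels, the types, the seeds and the lists read in building the bushes. We condition on an outcome of $\mathcal F$ that satisfies Lemma 6, and write $\|\cdot\|_4$ for the conditional $L^4$ norm.

**Lemma 7** *We have*
$$x^{(t)}_v=\frac{z_v^{(t)}}{n}\,\langle y^{(t-1)},x^{(t-1)}\rangle+\xi_v .$$
*Given the earlier rounds, the $\xi_v$ are independent and centered, with variance at most $K\tau_t^{-2s}|x^{(t-1)}|^2/n$. Also,*
$$\|\xi_v\|_4^2\le K\pi_t\tau_t^{-2s}\max_u\|x_u^{(t-1)}\|_4^2 .$$

Relative to the signal, round $t$ shrinks the noise by a factor $O(\tau_t^{\zeta/2})$. This gives the main step of the proof.

**Lemma 8** *There is $\eta>0$, depending only on the model and $\tau_*$, such that w.h.p. the output $f$ of Amplify is nonzero and satisfies $|\langle f,\sigma\rangle|\ge\eta\sqrt n\,|f|$.*

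### 3.3. Rounding and Running Time

**Proof of Theorem 1** Rescale $f$ so that $|f|^2=n$. Independently, give each vertex $w$ a random sign whose mean is $\eta f(w)/2$, clipped to $[-1,1]$. The entries with $|f(w)|>2/\eta$ have total absolute value at most $\eta n/2$. So the expected inner product with $\sigma$ has absolute value at least $\eta^2n/4$. By Hoeffding's inequality, the overlap is at least $\eta^2/5$ w.h.p.

The graph has $O(n)$ edges w.h.p. Building the in-lists and sampling the seeds take time $O(n)$. A bush is built in time proportional to its size, so GrowBlocks takes time $O(n)$ by Lemma 6.

We store the seed and block of each crown vertex, so that $f(w')$ can be evaluated in constant time. Round $t$ then scans only $V_{t-1}$, $V_t$ and the lists of the crown vertices of $V_t$. The crowns are disjoint, so all rounds together take time $O(n)$. We abort if the time bound is exceeded. ■

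The computation involves no huge numbers. There are $O(\ell/\log\ell)$ rounds, and w.h.p. each multiplies the largest entry by at most $\ell^{O(1)}$. All entries thus stay polynomial in $n$.

For Theorem 2 we use the part of the graph that Amplify has left untouched.

**Lemma 9** *Consider the* `SBM` *with $d\lambda^4>1$. Let $\delta>0$ satisfy $(1-\delta)d\lambda^2>1$, and let $\tau_*$ be small enough in terms of $\delta$. From $f$ one can compute in time $O(n)$ a labelling whose overlap is w.h.p. at least $\Phi((1-\delta)d)-4\delta$. Furthermore, $\liminf_{\delta\to0}\Phi((1-\delta)d)\ge\Phi(d)$.*

Theorem 2 follows by taking $\delta$ small.

## Appendix A. Auxiliary Claims

The first claim is the usual coupling of neighborhoods with trees, as in Mossel et al. (2015).

**Lemma 10** *Let $R=O(\log\ell)$. Let $\psi(v)$ be a function of the ball of radius $R$ around $v$, including its labels, types and seeds; distances ignore directions. Suppose that $|\psi|\le\Delta^{O(R)}$ whenever $\Delta\ge2$ bounds the degrees in the ball. Then, with probability at least $1-n^{-1/4}$,*
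$$\Big|\sum_v\psi(v)-n\,\mathbb E\psi(o)\Big|\le n^{0.9}.$$

**Proof** Set $\psi$ to zero on balls that contain a degree above $\ell$. Degrees have tails $e^{-\Omega(k\log k)}$. So this changes the sum with probability $n^{-\omega(1)}$, and it changes the mean on the tree by $n^{-\omega(1)}$. Now both $|\psi|$ and the sizes of the relevant balls are $n^{o(1)}$.

Except with probability $n^{-\omega(1)}$, each combination of label and type has frequency within $\ell/\sqrt n$ of its probability. Expose the balls of two uniformly random vertices breadth first. In each of the $n^{o(1)}$ steps, the binomial counts differ from the limiting Poisson counts by $n^{-1/2+o(1)}$ in total variation. An old vertex is met again with probability $n^{-1+o(1)}$.

The two balls thus couple with two independent trees, with failure probability $n^{-1/2+o(1)}$. Hence the displayed difference has second moment at most $n^{3/2+o(1)}$. Apply Chebyshev's inequality. ■

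Fix $\lambda$. Let $\Phi_r(d,\gamma)$ be the best correlation with $\sigma_o$ achievable from the Poisson($d$) tree and independent noisy copies of its labels at depth $r$. Each copy is correct with probability $(1+\gamma)/2$. Thus $\Phi_r(d,1)$ decreases to $\Phi(d)$.

**Theorem 11 (Evans et al., 2000; Yu and Polyanskiy, 2024)** *If $d\lambda^2>1$, then $\Phi(d)>0$, and $\lim_{r\to\infty}\Phi_r(d,\gamma)=\Phi(d)$ for every $\gamma\in(0,1]$.*

**Lemma 12** *Consider the* `SBM` *with $d>1$. There are $c_0,K>0$ such that, for every fixed integer $j\ge1$ and some $\delta=\delta(j)>0$, the following hold w.h.p.*

1. *Every subgraph with $v\le2\delta n$ vertices has at most $(1+\frac1{10j})v$ edges.*
2. *Every ball of radius $2c_0\ell$ contains at most one cycle.*
3. *For every $i\le j$ and every path $Q$ with at most $c_0\ell$ edges, at most $Kd^i\ell$ vertices lie within distance $i$ of $Q$.*

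**Proof** The graph is dominated by $G(n,2d/n)$. The expected number of violations of item 1 is therefore at most $\sum_{v\le2\delta n}\big(K(v/n)^{1/(10j)}\big)^v$, which is $o(1)$ for small $\delta$.

A violation of item 2 gives a connected subgraph of minimum degree two with $v=O(c_0\ell)$ vertices and $v+1$ edges. There are $O(v^2)$ such graphs up to isomorphism. Each appears at most $(2d)^{v+1}/n$ times in expectation. The total is $o(1)$ for small $c_0$.

For item 3, condition on labels with $|\sum_u\sigma_u|\le n^{2/3}$ and on the presence of $Q$. Let $Z_i$ count the vertices at distance $i$ from $Q$. Breadth-first exposure gives
$$\mathbb Ee^{\theta Z_i}\le\exp\big(Z_0\,\varphi^{\circ i}(\theta)\big),\qquad\varphi(\theta)=(d+o(1))(e^\theta-1).$$
Since $d>1$, there is $\theta_0>0$, depending only on $d$, with $\varphi^{\circ i}(\theta_0d^{-i})\le1$ for all $i\le j$ and large $n$. So $Z_i>Kd^i\ell$ has probability at most $e\,n^{c_0-\theta_0K}$. The expected number of paths $Q$ is $n^{O(1)}$. Take $K$ large, apply a union bound, and sum over the distances up to $i$. ■

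## Appendix B. Proofs of the Upper Bounds

### B.1. Proofs for Section 3.1

**Proof of Lemma 5** Write $\omega(w)=\omega(o,w)$, $\alpha=\alpha(s)$ and $\beta=\beta(s)$. Put $h(w)=\sqrt\beta$ if $w$ is reached as the center of a star, and $h(w)=1$ otherwise.

In the `DHSBM`, sum the $s$-th powers of the multipliers from a vertex to its non-center children, and separately to its center children. The two expected sums are $(\beta,\alpha)$ for a center and $(\alpha+\beta,\alpha)$ for any other vertex. Since $\alpha+\sqrt\beta=1$,
$$\beta+\alpha\sqrt\beta=\sqrt\beta,\qquad \alpha+\beta+\alpha\sqrt\beta=1.$$
So replacing a vertex by its children preserves $\sum\omega^sh$ in conditional expectation. In the `SBM` the same holds because $d\lambda^s=1$. This has three consequences.

First, each generation satisfies $\mathbb E\sum\omega^s\le K$. Weights in generation $i$ are at most $\lambda_+^i$, so
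$$\mathbb E\sum_w\omega(w)^p\le K\qquad\text{for }p\in\{2s-2,\,2s\}.\tag{3}$$

Second, a bush has bounded depth, so its tips satisfy $\mathbb E\sum\omega^sh=1$. Their weights lie in $(\lambda_-\tau,\tau]$. Hence their expected number is $\Theta(\tau^{-s})$.

Third, every vertex $w\ne o$ is a tip at some scale $\lambda_+^i\ge\omega(w)$. Summing over these scales gives $\mathbb EC_\tau(o)\le K\tau^{-s}$. The same bound holds below any vertex $r$, with $\tau/\omega(r)$ in place of $\tau$.

To count eligible tips in the `DHSBM`, call an expanded vertex *low* if its weight is at most $\tau/\lambda_-$. Every tip has a low parent, so the expected number of low vertices is at least $c\tau^{-s}$. Every vertex has a non-center child with probability at least $c$. Following such children for a bounded number of steps, a low vertex has an eligible tip below it with probability at least $c$. Each tip has at most $K$ low ancestors. This proves the first claim.

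Finally, group the pairs $w,w'$ of weight at least $\lambda_-\tau$ by their last common ancestor $r$. The number of children of $r$ has bounded second moment, and their subtrees are conditionally independent. So $r$ accounts for at most $K(\omega(r)/\tau)^{2s}$ pairs in conditional expectation. If $w,w'$ are tips, then
$$\omega(w,w')\le\lambda_-^{-2}\,\frac{\omega(w)\omega(w')}{\omega(r)^2}\le\frac{K\tau^2}{\omega(r)^2}.$$
Summing over $r$ and using (3) gives the other two bounds. ■

**Proof of Lemma 6** We first work on the tree, conditioned on $o\in V_t$, and write $\tau=\tau_t$.

The tree is a local limit of finite graphs, so it satisfies the mass transport principle $\mathbb E\sum_wg(o,w)=\mathbb E\sum_wg(w,o)$ for every nonnegative isomorphism-invariant $g$ (Aldous and Lyons, 2007). Therefore the expected number of tips that lie in another bush is at most
$$\sum_{t'}\pi_{t'}\,\mathbb E\!\!\sum_{w:\ \omega(o,w)\ge\lambda_-\tau}\!\!C_{\tau_{t'}}(w)=\sum_{t'}\pi_{t'}\,\mathbb E\big[C_\tau(o)C_{\tau_{t'}}(o)\big]\le K\tau^{-s}\tau_*^\zeta .$$
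The last step uses Cauchy–Schwarz, Lemma 5 and (1). Step 4 of GrowBlocks removes at most $\mathbb EC_\tau(o)^2/(K_1\tau^{-s})\le K\tau^{-s}/K_1$ tips in expectation. For large $K_1$ and small $\tau_*$, we conclude that $\mathbb E|F_o|\ge c\tau^{-s}$.

The crown depends only on the shape and the seeds. By (2), $\mathbb E[\sigma_oM_o]\ge c\tau^{1-s}$. Together with Lemma 5, this gives $\mathbb EM_o^2=\Theta(\tau^{2-2s})$. By symmetry, $\mathbb EM_o=0$.

The star centered at an eligible tip is not used by the bush. So, given the shape, the types of crown vertices are independent of the labels in the crown. All correlations in (2) are positive, and $d_w\lambda_w$ lies between two positive constants. Hence $\mathbb E[M_oz_o]$ and $\mathbb Ez_o^2$ are also $\Theta(\tau^{2-2s})$.

Now apply Lemma 10, for each $t$, to $\mathbf 1_{v\in V_t}$ times each of
$$1,\quad\text{the size of the bush},\quad |F_v|,\quad M_v,\quad M_v^2,\quad M_vz_v,\quad z_v^2 .$$
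Apply it also to $\sigma_v\mathbf 1_{v\in U}$, which has mean zero. Since $m_t=n^{1-o(1)}$, a union bound gives all the claims with $M$ in place of $y$. The total size of the bushes is at most $K\sum_tm_t\tau_t^{-s}\le K\tau_*^\zeta n$. Finally, $|\sum_{v\in V_t}M_v|\le n^{0.9}$ gives $|y_v^{(t)}-M_v|\le n^{-0.09}$, which is negligible. ■

### B.2. Proofs for Section 3.2

**Proof of Lemma 7** In the `SBM`, a list is read only at the endpoint of an expanded node. In the `DHSBM`, we also read the out-lists of the in-neighbors of such an endpoint. Each of these in-neighbors is itself the endpoint of a node that is expanded or is reached as a center.

A crown vertex is the endpoint of exactly one node, and that node is an eligible tip. So none of its lists has been read. Given $\mathcal F$, the entries of $A$ between crown vertices are therefore independent, with their original laws. Different rounds use different pairs, and so do different seeds within a round.

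Since $\sum_{w'}f(w')=0$, the conditional mean of $x_v^{(t)}$ is
$$\sum_{w\in F_v}\sum_{w'}\frac{d_w(1+\lambda_w\sigma_w\sigma_{w'})}{n}f(w')=\frac{z_v^{(t)}}n\langle f,\sigma\rangle .$$
The variance is at most $K|F_v||f|^2/n$. Centering decreases the norm, so $|f|^2\le K_1\tau_{t-1}^{-s}|x^{(t-1)}|^2$. This gives the variance bound.

Let $\Lambda$ be the expected number of edges from $F_v$ to the crowns of $V_{t-1}$. Then $\Lambda\le K\pi_t\tau_t^{-2s}$. Expanding the fourth moment of a sum of independent centered variables gives
$$\mathbb E\xi_v^4\le(3\Lambda^2+\Lambda)\max_{w'}\|f(w')\|_4^4 .$$
We have $\pi_t\tau_t^{-2s}\ge1$ and $\|f(w')\|_4\le2\max_u\|x_u^{(t-1)}\|_4$. The last claim follows. ■

**Proof of Lemma 8** Put
$$g_t=\langle y^{(t)},z^{(t)}\rangle/n,\qquad\Gamma_t=|y^{(0)}|\,g_1\cdots g_t .$$
Lemma 6 and Cauchy–Schwarz give $g_t=\Theta(\pi_t\tau_t^{2-2s})$ and $|y^{(t)}|^2=\Theta(m_t\tau_t^{2-2s})$. Normalize the signal and the iterate by
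$$a_t=\frac{\langle y^{(t)},x^{(t)}\rangle}{\Gamma_t},\qquad \tilde x^{(t)}=\frac{m_t\tau_t^{1-s}}{\Gamma_t}\,x^{(t)},$$
and rescale the noise $\xi$ of round $t$ to $\tilde\xi$ in the same way. Let $X_t=\max_v\|\tilde x^{(t)}_v\|_4$ and $b_t=|\tilde x^{(t)}|^2/m_t$.

Lemma 7 becomes
$$\tilde x_v^{(t)}=a_{t-1}\rho_v+\tilde\xi_v,\qquad a_t=a_{t-1}+\frac{\langle y^{(t)},\tilde\xi\rangle}{m_t\tau_t^{1-s}},\tag{4}$$
where $|\rho_v|\le K\tau_t^{s-1}|z^{(t)}_v|$. Thus $|\rho_v|\le K/\tau_t$ and $|\rho|^2\le Km_t$. Consecutive scales differ by a factor of at most two, and $\pi_t\tau_t^{-2s}/g_t^2\le K\tau_t^{2s-4}/\pi_t=K\tau_t^\zeta$. Hence
$$\operatorname{Var}(\tilde\xi_v\mid\text{earlier rounds})\le K\tau_t^\zeta b_{t-1},\qquad\|\tilde\xi_v\|_4\le K\tau_t^{\zeta/2}X_{t-1}.\tag{5}$$

*The signal persists.* Conditional independence gives $\|\langle y^{(t)},\tilde\xi\rangle\|_4\le3^{1/4}|y^{(t)}|\max_v\|\tilde\xi_v\|_4$. So for a suitable constant $K_2$, and $\kappa_t=K_2\tau_t^{\zeta/2}$,
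$$X_t\le\frac{K_2}{\tau_t}\|a_{t-1}\|_4+\kappa_tX_{t-1},\qquad\|a_t-a_{t-1}\|_4\le\frac{\kappa_tX_{t-1}}{\sqrt{m_t}}.$$
Take $\tau_*$ so small that every $\kappa_t$ is at most $1/4$. Initially $\|a_0\|_4\le3^{1/4}$ and $X_0\le K\sqrt{m_0}$. As long as the earlier norms $\|a_r\|_4$ are at most $2$, induction gives
$$X_t\le4K_2/\tau_t+K\sqrt{m_0}\,\kappa_1\cdots\kappa_t .\tag{6}$$
Since $m_r\ge m_0=n^{1-o(1)}$ and $\kappa_1=O(1/\ell)$, it follows that
$$\sum_{r\le t}\|a_r-a_{r-1}\|_4\le n^{-1/2+o(1)}+K\kappa_1=o(1).$$
So $\|a_t\|_4\le2$, and the induction continues up to $T$. In particular, $\max_t|a_t-a_0|\to0$ in probability.

The variable $a_0$ is a normalized sum of random signs whose largest coefficient is $n^{-1/2+o(1)}$. It is therefore asymptotically standard normal.

*The noise is forgotten.* We have $\kappa_1\cdots\kappa_L\le n^{-1+o(1)}$, so (6) gives $X_t\le\ell^{O(1)}$ for $t\ge L$. In particular, $b_L\le\ell^{O(1)}$ w.h.p.

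For $t>L$, the deviation of $|\tilde\xi|^2/m_t$ from its conditional mean has second moment at most $\sum_v\mathbb E\tilde\xi_v^4/m_t^2\le n^{-1+o(1)}$. By (4) and (5), with $K_2$ large enough, w.h.p.
$$b_t\le Ka_{t-1}^2+\kappa_tb_{t-1}+n^{-1/4}\qquad\text{for all }L<t\le T.$$
Since $\kappa_{T-i}\le2^{-i\zeta/2}$ in this range, (1) gives $\kappa_{L+1}\cdots\kappa_T\le e^{-\Omega(\log^2\ell)}$. Thus w.h.p. $b_T\le K\max_ta_t^2+o(1)$. The limit law of $a_0$ has no atom at zero, so w.h.p. $a_T\ne0$ and $b_T\le Ka_T^2$.

The output satisfies $\langle f,\sigma\rangle=\Gamma_Ta_T$ and
$$|f|^2\le K_1\tau_*^{-s}|x^{(T)}|^2=K_1\tau_*^{-2-\zeta}\,\Gamma_T^2\,b_T/n .$$
The lemma follows with $\eta=c\,\tau_*^{1+\zeta/2}$. ■

### B.3. Proof for Section 3.3

**Proof of Lemma 9** By Lemma 6, we may choose $\tau_*$ so that $|U|\ge(1-\delta)n$ w.h.p. Let $U'\subseteq U$ be a uniformly random set of $\lfloor(1-\delta)n\rfloor$ vertices. Its labels sum to $o(n)$.

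The computation of $f$ used no pair inside $U'$ and no pair between $U'$ and a crown. Condition on that computation and on $\sigma$. Then these pairs are independent, and $G[U']$ converges locally to the broadcast tree of mean degree $d'=(1-\delta)d$.

Rescale $f$ so that $|f|^2=n$. For $u\in U'$, put $S_u=\sum_wA_{uw}f(w)$. These variables are independent of one another and of $G[U']$, and the law of $S_u$ depends only on $\sigma_u$. Also,
$$\mathbb ES_u=d\lambda\sigma_u\langle f,\sigma\rangle/n,\qquad\mathbb ES_u^2\le K .$$
Draw a sign $e_u$ whose mean is $\theta S_u$ clipped to $[-1,1]$, where $\theta=d\lambda\eta/(2K)$. Clipping changes the mean by at most $\theta^2K$. So $\mathbb Ee_u=\gamma_0+\gamma_1\sigma_u$, where $|\gamma_1|\ge\gamma:=\theta d\lambda\eta/2$.

We next calibrate these signs. In probability, the average of $e_u$ over $U'$ is $\gamma_0+o(1)$. The average of $e_ue_v$ over the edges of $G[U']$ is $\gamma_0^2+\lambda\gamma_1^2+o(1)$. This gives consistent estimates of $\gamma_0$ and $|\gamma_1|$. Using these estimates, draw a new sign at $u$ with mean $\gamma(e_u-\gamma_0)/(3|\gamma_1|)$.

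With the exact values, the new signs would be independent noisy copies of the labels with correlation $\gamma/3$, up to one global sign. Using the estimates changes only $o(n)$ of them.

Run $r$ rounds of belief propagation on $G[U']$, started from these signs, in time $O(rn)$. At a vertex with a tree-like neighborhood, this computes the optimal estimate from the signs at distance $r$. For fixed $r$, the $o(n)$ changed signs affect $o(n)$ outputs, because ball sizes have bounded second moment. So the overlap on $U'$ tends to $\Phi_r(d',\gamma/3)$ in probability. By Theorem 11, this is at least $\Phi(d')-\delta$ for a large constant $r$. Labelling the remaining vertices arbitrarily loses at most $2\delta+o(1)$.

For the last claim, fix $d_1<d$ with $d_1\lambda^2>1$, and let $d_1\le d'\le d$. In the Poisson($d'$) tree, thin the subtree below each vertex at depth $r$ to mean degree $d_1$. From arbitrarily deep labels in that subtree, the vertex's label can be guessed with correlation at least $\Phi(d_1)>0$. The errors are symmetric and independent. Hence $\Phi(d')\ge\Phi_r(d',\Phi(d_1))$.

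For fixed $r$, the right side is continuous in $d'$. Let $d'\uparrow d$, then let $r\to\infty$ and apply Theorem 11. ■

## Appendix C. Proof of the Lower Bound

Fix an integer $j$, to be chosen later, and assume the conclusions of Lemma 12. The constants $K$ in this appendix do not depend on $j$.

The first lemma peels off long paths of degree-two vertices. This device is familiar from the coloring of sparse graphs of large girth (e.g., Galluccio et al., 2001).

**Lemma 13** *Let $H$ be a subgraph with at most $\delta n$ edges. One can choose a matching of* special *edges in $H$ and orient all other edges, so that every out-degree is at most one, and any two special edges on a path of $H$ are separated by at least $j$ edges.*

**Proof** We delete vertices in steps. If some vertex has degree at most one, orient its edge, if any, away from it and delete the vertex. If some component is a cycle, orient it cyclically and delete it.

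Otherwise the remaining graph, with $v$ vertices and $e$ edges, is a subdivision of a multigraph of minimum degree at least three. That multigraph has at most $3(e-v)\le3e/(10j)$ edges, by item 1 of Lemma 12. So one of its edges is subdivided into a *thread* of at least $2j+1$ edges. Make a middle edge of this thread special. Orient the rest of the thread away from that edge, and delete the interior vertices of the thread.

The special edges form a matching, and every out-degree is at most one. Also, the head of an oriented edge is deleted no earlier than its tail.

Let $e_1,e_2$ be consecutive special edges on a path, with $e_1$ chosen first. No vertex has two outgoing edges. So the segment between them consists of two directed paths, possibly empty, that start at $e_1$ and $e_2$ and meet at a vertex $w$. This vertex is deleted no earlier than the ends of $e_2$, so it is not interior to the thread of $e_1$. The directed path from $e_1$ to $w$ therefore covers half of that thread, which has at least $j$ edges. ■

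Let $N_i(v)$ be the number of paths of length $i$ that start at $v$, and put $W(v)=\max_{0\le i\le j}N_i(v)/d^i$.

**Lemma 14** *Every path $P$ of length $k$ satisfies $\sum_{v\in P}W(v)\le Kj(k+\ell)$.*

**Proof** Cut $P$ into $O(1+k/\ell)$ pieces $Q$, each with at most $c_0\ell$ edges. Fix a piece $Q$, a length $i\le j$ and a vertex $u$. We claim that at most $12$ paths of length $i$ lead from $u$ to $Q$.

All these paths lie, together with $Q$, in a ball of radius $2c_0\ell$. By item 2 of Lemma 12, deleting at most one edge makes this ball a forest. This splits $Q$ into at most two paths. A path from $u$ either avoids the deleted edge or crosses it in one of two directions. In each of these three cases, it ends with a forest path whose starting vertex and length are determined. In a forest, a path has at most two vertices at a given distance from a given vertex. This proves the claim.

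By item 3 of Lemma 12, $\sum_{v\in Q}N_i(v)\le Kd^i\ell$. Divide by $d^i$, and sum over $i$ and $Q$. ■

**Proof of Theorem 3** Cut $\mathcal S$ into $E\le1+2|\mathcal S|/(\delta n)$ consecutive epochs of at most $\delta n$ edges each. Apply Lemma 13 to the subgraph formed by each epoch. Choose $\eta\in(0,\min(1,\varepsilon/2))$ with
$$\lambda^2\sqrt d\,e^{3\eta}<1 .$$

*Patterns.* Let $P$ be a path of length $k$ that follows $\mathcal S$. Its edges can be assigned to epochs in nondecreasing order. In its epoch, each edge is special, or is traversed forward, or is traversed backward.

Cut $P$ into *runs*. A run is either one special edge, or a stretch of at most $j$ edges with the same epoch and direction. There are at most $k/j+E$ special edges. Between special edges and changes of epoch, the direction switches at most once. Limiting the length of runs adds at most $k/j$ cuts. So we need at most
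$$J=4k/j+5E$$
runs.

The *pattern* of $P$ lists the length, kind and epoch of each run. There are at most $\sum_{i\le J}\binom ki\le\eta^{-J}e^{\eta k}$ choices for the lengths. There are at most $3^J$ choices for the kinds and $2^{J+E}\le4^J$ for the epochs. So the number of patterns is at most $e^{\eta k}(12/\eta)^J$.

*Paths with a given pattern.* Either the backward runs or the forward runs have total length at most $k/2$. Reading paths from their other end exchanges the two cases, so assume that it is the backward runs.

Generate a walk as follows. Pick its first vertex uniformly. A forward run or a special edge is determined by its first vertex and its epoch. For a backward run of length $i$ starting at $v$, pick one of the $N_i(v)$ paths uniformly. Stop if a step is impossible.

A path $P$ with the given pattern is generated with probability $1/(n\prod N_i(v))$, where the product is over its backward runs. We have $N_i(v)\le d^iW(v)$ and $W(v)\le(Kj/\eta)e^{\eta W(v)/(Kj)}$. The runs start at distinct vertices of $P$, so Lemma 14 gives
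$$\prod N_i(v)\le d^{k/2}(Kj/\eta)^Je^{\eta(k+\ell)} .$$
The probabilities sum to at most one. Hence the number of paths with this pattern is at most $n$ times the right side.

*Summation.* Combining the two counts gives
$$\chi(\mathcal S)\le n^{1+\eta}\sum_{k\ge0}\big(\lambda^2\sqrt d\,e^{2\eta}\big)^k\,(Kj/\eta^2)^{4k/j+5E}.$$
Choose $j$ so large that $(Kj/\eta^2)^{4/j}\le e^\eta$. The series then converges, and $\chi(\mathcal S)=O\big(n^{1+\eta}(Kj/\eta^2)^{5E}\big)$. For large $n$ and a suitable constant $C$, this is at most $n^{1+\varepsilon}e^{C|\mathcal S|/n}$. ■

The theorem does not extend to $d\lambda^4>1$. W.h.p., some vertex has $\Omega(n)$ vertices within distance $r=(1+o(1))\log_dn$ (Bollobás et al., 2007). Sweep its breadth-first tree inward and then outward. This schedule has fewer than $2n$ edges, and it joins every two of those vertices by a path of length at most $2r$. Thus
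$$\chi\ge cn^2\lambda^{4r}=n^{1-o(1)}(d\lambda^4)^{\log_dn},$$
which is $n^{1+\Omega(1)}$ whenever $d\lambda^4>1$.
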